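# THE MARKOV FLOOR OF STATE ABSTRACTIONS IN CONTINUOUS CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a finite MDP, every state abstraction can be refined until it is Markov. In continuous control, a learned abstraction keeps finitely many bits, and one might expect it to become Markov as its resolution grows. We show that it does not, and we compute exactly how close it can come. For smooth, deterministic, fully actuated systems, the least Markov defect at high resolution, over all finite-rate encoders, equals an explicit infimum over Riemannian metrics. This floor is at least half a bit per state dimension, and isotropic Gaussian encoders attain it in the limit. We also determine the least advantage that a latent model with memory keeps over a Markov one. With finitely many actions, the answer depends on the geometry. Translations of a torus have nearly Markov discretizations, whereas rotations in three dimensions with a spectral gap have no informative nearly Markov abstraction of any finite rate. In that case the excess inverse loss and the density-ratio matching loss both tend to zero while the defect persists.

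## 1 INTRODUCTION

A state abstraction is most useful when the abstract state is itself Markov, since the agent can then predict and plan without remembering its history. Allen et al. (2021) gave two conditions that guarantee this, one on inverse models and one on density ratios. Anonymous (2027) proved that, in a finite MDP, an abstraction satisfying the first condition has a unique coarsest Markov refinement. They search for it with a Gaussian encoder $\mathcal N(\phi(s),\sigma^2I)$ and a penalty on the rate $I(S;Z)$, and they apply the method to continuous control.

Their existence proof starts from the fact that the identity abstraction is Markov. On a continuous state space the identity has infinite rate, so the rate penalty excludes it. This raises a question that comes before coarseness: *how close to Markov can a finite-rate abstraction be, and does restricting to Gaussian encoders lose anything?*

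We answer both parts for smooth, deterministic, fully actuated systems. Increasing the resolution leaves a strictly positive defect, whose least value is given by a variational formula. No codebook, partition or noise distribution improves on the Gaussian family. The obstruction is also visible in the abstract process itself, where history improves the prediction of the next abstract state by an amount that we compute.

For rigid motions we prove a second bound, which holds at every resolution and allows finite action sets. It shows that the orientation of a body in the plane can be discretized almost without loss of the Markov property, while the orientation of a body in space, under explicit actions, cannot.

## 2 BACKGROUND

The state space $\mathcal S$ is a compact connected smooth manifold without boundary, of dimension $d\ge1$. The action space $\mathcal A$ is a manifold, possibly finite. The dynamics are $S_{t+1}=f_{A_t}(S_t)$, where each $f_a$ is a diffeomorphism and $(a,s)\mapsto f_a(s)$ is smooth.

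Actions are drawn independently from a compactly supported law $\nu$. This policy ignores the state, so it is available under every abstraction. The process starts from a stationary law $\mu$ with a continuous positive density. We write $(S,A,S')$ for one transition. Logarithms are natural, $h$ is differential entropy, and $h_2$ is binary entropy.

**State abstractions** An *encoder* is a Markov kernel $q(dz\mid s)$ into a standard Borel space, applied independently at each step, with $I(S;Z)<\infty$. Finite partitions and Gaussian encoders with bounded means are examples. A sequence of encoders $q_n$ is *resolving* if there are decoders with $\mathrm{dist}(\hat s_n(Z),S)\to0$ in probability. We impose no regularity on the encoders and no bound on how fast their rates grow.

**Markov state abstractions** Allen et al. (2021) call an abstraction Markov when the abstract history does not alter the belief over the ground state. The expected KL divergence between the beliefs with and without one step of history is the *Markov defect*

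$$D(q)=I(Z,A;S'\mid Z'). \tag{1}$$

Longer histories can only increase it. A weaker requirement is that the abstract process be Markov. Its failure is measured by the *memory gain*

$$M(q)=\lim_{t\to\infty}I(Z_{t+1};Z_{0:t-1},A_{0:t-1}\mid Z_t,A_t), \tag{2}$$

which is the log-loss per step that the best history-dependent latent model saves over the best Markov one.

The inverse model condition and the weak density ratio condition say that $\mathcal L_{\rm inv}=I(A;S,S'\mid Z,Z')$ and $\mathcal L_{\rm ratio}=I(Z;S'\mid Z')$ vanish. By the chain rule,

$$D=\mathcal L_{\rm ratio}+I(A;S'\mid Z,Z')\le \mathcal L_{\rm ratio}+\mathcal L_{\rm inv}. \tag{3}$$

## 3 RESOLUTION AND THE MARKOV PROPERTY

Consider a dial, $s'=s+a$ on $\mathbb R/\mathbb Z$, with $a$ uniform. Cut the dial into $N\ge2$ equal arcs. A shifted arc meets two arcs in proportions $u$ and $1-u$, with $u$ uniform. Hence $D=\int_0^1h_2(u)\,du=\tfrac12$ for every $N$.

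Now observe the dial through small Gaussian noise. The previous code and the action supply a second measurement of $s'$, which halves the posterior variance. Hence $D\to\tfrac12\log2\approx0.347$. Noise helps, but resolution does not. It remains to decide whether some less regular encoder does better, and what happens under nonlinear dynamics.

We call a system *fully actuated* if the following two conditions hold.

1. *Actuation*: $\dim\mathcal A=d$, the law $\nu$ has a continuous density, and $(s,a)\mapsto(s,f_a(s))$ is a diffeomorphism onto an open subset of $\mathcal S\times\mathcal S$.
2. *Holding still*: every state is fixed by some action at which the density of $\nu$ is positive.

Such a system has a unique stationary law, and its density is continuous and positive. Examples include velocity control of revolute joints or of a rigid body's attitude, with a smooth drift that the controls can cancel and a short time step.

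For a smooth Riemannian metric $g$, let $\tau_1\ge\dots\ge\tau_d$ be the singular values of the derivative of $f_A$ at $S$, measured in $g$. Define

$$\Lambda(g)=\mathbb E\sum_{i=1}^d\tfrac12\log\big(1+\tau_i^{-2}\big),\qquad \Lambda=\inf_g\Lambda(g). \tag{4}$$

**Theorem 1** (Markov Floor)**.** *Let the system be fully actuated.*

*(a) Every resolving sequence satisfies $\liminf_nD(q_n)\ge\Lambda$.*

*(b) If $\phi:\mathcal S\to\mathbb R^N$ is a smooth embedding with induced metric $g_\phi$, then the defect of $\mathcal N(\phi(s),\sigma^2I)$ tends to $\Lambda(g_\phi)$ as $\sigma\to0$. Consequently, some resolving sequence of isotropic Gaussian encoders has $D(q_n)\to\Lambda$.*

Letting $\sigma\to0$ is the same as fixing $\sigma$ and scaling up $\phi$. The encoder family of Anonymous (2027) is therefore asymptotically optimal, given enough latent dimensions.

Let $\chi_1\ge\dots\ge\chi_d$ be the Lyapunov exponents of the random compositions of the maps $f_{A_t}$.

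**Theorem 2** (Value of Memory)**.** *In a fully actuated system, every resolving sequence satisfies $D(q_n)-M(q_n)\to\sum_i\max(-\chi_i,0)$. The least possible value of $\liminf_nM(q_n)$ is therefore*

$$\Lambda_M=\Lambda-\sum_i\max(-\chi_i,0).$$

**Corollary 1.** *In every fully actuated system,*

$$\Lambda\ge\sum_i\tfrac12\log(1+e^{-2\chi_i})\ge\tfrac d2\log2,\qquad \Lambda_M\ge\sum_i\tfrac12\log(1+e^{-2|\chi_i|})>0.$$

*If all the maps $f_a$ preserve one metric, then $\Lambda=\Lambda_M=\frac d2\log2$. For $s'=Bs+a$ on a torus, with $B\in GL_d(\mathbb Z)$, both Lyapunov bounds are equalities.*

Appendix A contains all proofs. The main work is Theorem 1(a), because the posteriors of an arbitrary encoder may have structure at many scales, and the dynamics cannot simply be linearized. We reduce the defect to a finite Gaussian problem using the nonlinear Brascamp–Lieb inequality. We then show that these finite problems lose nothing in the limit, even if their covariances degenerate.

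Both theorems concern deterministic dynamics and encoders of a single state. They do not cover underactuated systems or systems with contacts, such as Walker and Cheetah.

## 4 WHAT THE TRAINING OBJECTIVES MEASURE

Anonymous (2027) enforce the density ratio condition by matching two binary classifiers. Let $Y$ be a fair label that says whether $S'$ is the true successor or an independent draw from $\mu$. With Bayes-optimal classifiers, and with the expectation taken over this mixture, their loss is

$$\mathcal L_{\rm match}=I(Y;S'\mid Z,Z').$$

It vanishes exactly when $\mathcal L_{\rm ratio}$ does. For finite $\mathcal A$, the quantity $\mathcal L_{\rm inv}$ is the excess of their optimal inverse loss over that of the ground state. Small values of these losses do not certify a small defect.

**Proposition 1.** *Along every resolving sequence, $\mathcal L_{\rm match}\to0$. If $\mathcal A$ is finite, then also $\mathcal L_{\rm inv}\to0$. If the system is fully actuated, then also $\mathcal L_{\rm ratio}\to0$.*

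The same argument gives $D\to0$ when transitions are noisy enough that $I(S,A;S')<\infty$. The expectation that refinement restores the Markov property is thus correct for such noisy systems.

## 5 RIGID MOTIONS AND FINITE ACTION SETS

We now drop both full actuation and high resolution. Let a compact connected Lie group $G$ act smoothly and transitively on $\mathcal S$. The actions are elements of $G$, and $\mu$ is the invariant probability measure. The *spectral gap* of $\nu$ is

$$\kappa=\inf\Big\{\tfrac12\mathbb E\|u(A\,\cdot)-u\|^2:\ u\in L^2(G),\ \textstyle\int u=0,\ \|u\|=1\Big\}\in[0,1].$$

A constant encoder has zero defect here, so a bound must depend on how informative the encoder is. Write $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$ and set

$$\iota(q)=1-\mathbb E\,\mathrm{BC}\big(q(\cdot\mid S_1),q(\cdot\mid S_2)\big),$$

where $S_1,S_2\sim\mu$ are independent. For a deterministic abstraction, $\iota$ is the probability that two random states receive different codes.

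**Theorem 3** (Floor at Every Resolution)**.** *Every encoder satisfies*

$$M(q)=D(q)\ge\kappa\min\{\iota(q)/9,\ 1/27\}.$$

**Corollary 2.** *Let $\mathcal S=G$, and let $\nu$ be uniform on a finite set of at least two elements.*

*(a) If $G$ is a torus, there is a resolving sequence of finite partitions with $\mathcal L_{\rm inv}=0$ and $\mathcal L_{\rm ratio}=D=M\to0$.*

*(b) If $\kappa>0$, every encoder has $\mathcal L_{\rm inv}+\mathcal L_{\rm ratio}\ge\kappa/180$, and every resolving sequence has $\liminf_nM(q_n)\ge\kappa/27$.*

The gap is positive whenever $G$ is simple and the actions generate a dense subgroup and have algebraic entries in the adjoint representation (Bourgain & Gamburd, 2008; Benoist & de Saxcé, 2016, Theorem 1.2). For the six rotations by $\pm\arccos(-3/5)$ about the coordinate axes of $\mathbb R^3$, one has $\kappa\ge1-\sqrt5/3$ (Lubotzky et al., 1986).

In this six-action attitude control problem, finite-rate encoders cannot approach the two Markov conditions in their KL form. By Proposition 1, the training losses $\mathcal L_{\rm inv}$ and $\mathcal L_{\rm match}$ nevertheless tend to zero together.

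## 6 RELATED WORK

**Markov abstractions and discretization.** The conditions studied here are due to Allen et al. (2021) and are related to kinematic inseparability (Misra et al., 2020). The guarantees of Anonymous (2027) and Levine et al. (2024) assume a finite state or latent space, where an exact finite-rate solution exists. Sarich et al. (2010) give upper bounds on the error of Markov discretizations of stochastic dynamics. We know of no earlier result that determines the least defect over all encoders of a continuous controlled system.

**Information limits in control.** Kostina & Hassibi (2019) use the entropy power inequality to bound the rate needed for a given control cost. Kawan et al. (2021) express a data-rate limit for state estimation as an infimum over Riemannian metrics of a function of singular values, which is the closest precedent for the form of Equation 4. Those results say how many bits are needed. The floor in Theorem 1 remains however many bits are used.

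**Entropy inequalities.** Anantharam et al. (2022) prove Gaussian optimality for weighted sums of entropies of linear images of independent vectors. Lemma 2 is a local nonlinear version of a case of their theorem, which we deduce from Bennett et al. (2020) and Lieb (1990). It uses the entropy duality of Carlen & Cordero-Erausquin (2009) and the small-exponent limit by which Lieb (1978) obtained the entropy power inequality; see also Courtade & Liu (2021). Lemma 4 is akin to the continuity of the Brascamp–Lieb constant (Bennett et al., 2017), but must handle an unbounded number of maps. Its passage to a block diagonal part is a standard device from invariant theory.

**Finite models of group actions.** Turing (1938) showed that compact connected Lie groups approximable by finite groups are abelian. Abért & Elek (2012) showed that a strongly ergodic action can approximate a given finite action only by factoring onto it. Theorem 3 is in this spirit, but is quantitative, uniform in the number of abstract states, and valid for stochastic encoders. Its proof uses Le Cam's two-point method. The exponent $3/4$ is suggested by Young's convolution inequality, whose near-extremizers Fournier (1977) related to open subgroups.

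## 7 CONCLUSION

In deterministic, fully actuated control, finite-rate abstractions that resolve the state stay at least half a bit per dimension from being Markov. We computed the exact floor, showed that Gaussian encoders reach it, and found the corresponding advantage of latent models with memory. For rigid motions, a spectral gap forces a floor at every resolution, even with finitely many actions. The exact floor for underactuated systems and for finite action sets remains open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A PROOFS

We use one property of resolving sequences throughout. If $Q$ is the cell containing $S$ in a fixed finite Borel partition, then

$$H(Q\mid Z)\to0. \tag{5}$$

To see this, choose compact subsets of the cells that carry almost all the mass. Guess the one nearest to $\hat s_n(Z)$, and apply Fano's inequality.

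### A.1 The Markov floor

Let the system be fully actuated. For a fixed action $a_0$, the derivative $\partial_af_{a_0}(s)$ maps $T_{a_0}\mathcal A$ isomorphically onto the tangent space at $f_{a_0}(s)$. This gives a global frame. We declare it orthonormal, and use it for matrices, distance and volume.

Let $\alpha(s,s')$ be the action that takes $s$ to $s'$, and let $J(s,s')\in GL_d$ be the derivative of $f_{\alpha(s,s')}$ at $s$. Differentiating $\alpha(s,f_a(s))=a$ gives $\partial_1\alpha=-\partial_2\alpha\,J$, and both partial derivatives are invertible. The density $p$ of $(S,S')$ is continuous and positive near the diagonal. Its support is a compact subset of the domain of $\alpha$.

For $K\in GL_d$ put

$$\Phi(K)=\tfrac12\log\det(I+K^{-\top}K^{-1}),\qquad \ell(K)=\log\max(\|K\|,\|K^{-1}\|).$$

Both are unchanged by orthogonal factors on either side. The function $\ell$ is subadditive over products, and

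$$\log^+\|K^{-1}\|\le\Phi(K)\le d(1+\ell(K)).$$

Call a $GL_d$-valued function *bounded* if $\ell$ is bounded on its range. For bounded $X(s,s')$ define

$$\Lambda[X]=\inf_U\iint\Phi\big(U(s')X(s,s')U(s)^{-1}\big)\,p(s,s')\,ds\,ds',$$

where $U$ ranges over bounded measurable maps. The integrand depends on $U$ only through $g=U^\top U$. Mollifying $g$ and applying dominated convergence shows that $\Lambda=\Lambda[J]$.

**Lemma 1** (Gaussian posteriors)**.** *Let $V$ have a continuous positive density $\pi$ on $\mathcal S$, let $\psi$ be a smooth embedding, and let $\xi$ be independent standard Gaussian noise. As $\sigma\to0$,*

$$h(V\mid\psi(V)+\sigma\xi)=\tfrac d2\log(2\pi e\sigma^2)-\tfrac12\mathbb E\log\det g_\psi(V)+o(1).$$

*Proof.* The posterior density at the true point is $\pi(V)e^{-|\xi|^2/2}/(\sigma^dN_\sigma)$, where

$$N_\sigma=\sigma^{-d}\int\pi(t)\exp\Big(-\tfrac12\Big|\xi-\frac{\psi(t)-\psi(V)}\sigma\Big|^2\Big)dt.$$

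The embedding is bi-Lipschitz, so substituting $t=\exp_V(\sigma u)$ gives

$$N_\sigma\to\pi(V)\,(2\pi)^{d/2}\det g_\psi(V)^{-1/2}e^{-|\xi^\perp|^2/2}.$$

Here $\xi^\perp$ is the component of $\xi$ normal to $\psi(\mathcal S)$. The inequalities $|v|^2/2-|\xi|^2\le|\xi-v|^2\le2|\xi|^2+2|v|^2$ give $|\log N_\sigma|\le O(1)+|\xi|^2$ for $\sigma\le1$. Dominated convergence and $\mathbb E(|\xi|^2-|\xi^\perp|^2)=d$ finish the proof. □

We now set up the finite problems. For each $k$, partition $\mathcal S$ into Borel cells $C_1,\dots,C_m$ of positive volume and diameter at most $1/k$. Put $c_{ii}=0$, and for $i\ne j$ put

$$c_{ij}=\min_{\bar C_i\times\bar C_j}\frac{p(s,s')}{\mu(s)\mu(s')}.$$

Let $p_k(s,s')=c_{ij}\mu(s)\mu(s')$ on $C_i\times C_j$, and let $w_{ij}=c_{ij}\mu(C_i)\mu(C_j)$. Then $p_k\le p$, and $p_k\to p$ off the diagonal, so $W_k=\sum w_{ij}\to1$. Sums over $i,j$ below include only terms with $w_{ij}>0$. Define

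$$\Gamma_k=\inf_{x_i\in\bar C_i,\ U_i\in GL_d}\ \sum_{i,j}w_{ij}\,\Phi\big(U_jJ(x_i,x_j)U_i^{-1}\big).$$

We use the following published result. Let $B_l$ be $C^2$ submersions near $x\in\mathbb R^n$, with derivatives $L_l$ at $x$, and let $\theta_l\in[0,1]$. For every $\epsilon>0$ there is a neighborhood $\mathcal U$ of $x$ such that

$$\int_{\mathcal U}\prod_lu_l(B_l(y))^{\theta_l}dy\le e^\epsilon\sup_{v_l}\int_{\mathbb R^n}\prod_lv_l(L_ly)^{\theta_l}dy$$

for all probability densities $u_l$. The supremum is over centered Gaussian densities (Bennett et al., 2020, Theorems 1.1 and 1.2; the latter is due to Lieb, 1990).

Suppose that the $L_l$ with $\theta_l>0$ have no common kernel. Then every $Y$ of finite entropy supported in a small enough $\mathcal U$ satisfies

$$h(Y)-\sum_l\theta_lh(B_l(Y))\le\epsilon+\sup_{N\text{ Gaussian}}\Big[h(N)-\sum_l\theta_lh(L_lN)\Big]. \tag{6}$$

For the left side, let $u_l$ be the density of $B_l(Y)$ and apply Jensen's inequality. For the right side, let $N$ have density proportional to the integrand. The logarithm of the integral is then $h(N)+\sum_l\theta_l\mathbb E\log v_l(L_lN)$, which is at most the bracket.

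**Lemma 2** (Gaussians are locally optimal)**.** *For every $k$ and $\eta>0$ there is $r>0$ with the following property. If $Y_1,\dots,Y_m$ are independent with finite entropies, and each $Y_i$ lies in a subset of $C_i$ of diameter less than $r$, then*

$$\sum_{i,j}w_{ij}\,I\big(\alpha(Y_i,Y_j);Y_j\big)\ge\Gamma_k-\eta.$$

*Proof.* By compactness and Lebesgue's number lemma, it suffices to prove the inequality in a neighborhood of each $x\in\prod_i\bar C_i$. Use charts that agree with the frame at the points $x_i$, and any charts near the actions $\alpha(x_i,x_j)$.

Fix $0<t\le1/(2d)$. We apply Equation 6 to the projections $y\mapsto y_i$, with exponents $1-t\sum_jw_{ij}$, and to the maps $y\mapsto\alpha(y_i,y_j)$, with exponents $tw_{ij}$. The latter have derivatives

$$L_{ij}y=P_{ij}\big(y_i-J(x_i,x_j)^{-1}y_j\big),\qquad P_{ij}=\partial_1\alpha(x_i,x_j).$$

Put $c=\sum w_{ij}\log|\det P_{ij}|$.

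*The Gaussian supremum.* Let $N$ be a nondegenerate Gaussian whose blocks $N_i$ have covariances $(U_i^\top U_i)^{-1}$. Let $\rho\in[0,1)$ be the largest correlation between linear functionals of two different blocks. Then

$$h(N)-\sum_ih(N_i)\le\tfrac12\log(1-\rho^2).$$

The covariance of $L_{ij}N$ is at least $1-\rho$ times its value for independent blocks. Therefore

$$h(L_{ij}N)-h(N_i)\ge\log|\det P_{ij}|+\Phi\big(U_jJ(x_i,x_j)U_i^{-1}\big)+\tfrac d2\log(1-\rho).$$

Since $W_k\le1$, the bracket in Equation 6 is at most

$$-t(\Gamma_k+c)+\tfrac12\big[(1-td)\log(1-\rho)+\log(1+\rho)\big].$$

The last term is at most $\frac12(td\rho-\rho^2/4)\le t^2d^2/2$.

*Independent inputs.* Take $\epsilon=t^2$. Since $h(Y)=\sum_ih(Y_i)$, Equation 6 gives

$$\sum w_{ij}\big[h(\alpha(Y_i,Y_j))-h(Y_i)\big]\ge\Gamma_k+c-t(1+d^2/2).$$

The map $\alpha(\cdot,y_j)$ is injective, so

$$h(\alpha(Y_i,Y_j)\mid Y_j)=h(Y_i)+\mathbb E\log|\det\partial_1\alpha(Y_i,Y_j)|.$$

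Choose $t$ with $t(1+d^2/2)\le\eta/2$. Then shrink the neighborhood until each of these logarithms is within $\eta/2$ of $\log|\det P_{ij}|$. Subtracting gives the claim. □

**Lemma 3** (Reduction to the finite problem)**.** *For every $k$, every resolving sequence satisfies $\liminf_nD(q_n)\ge\Gamma_k-h_2(W_k)$.*

*Proof.* Fix $\eta$ and take $r$ from Lemma 2. Refine the partition into finitely many cells of diameter less than $r$, and let $Q,Q'$ be the refined cells containing $S,S'$. Toss a coin $B$ that, given all other variables, equals 1 with probability $p_k(S,S')/p(S,S')$. With $T=(Q,Q',B)$, Equation 3 gives

$$D\ge I(A;S'\mid Z,Z')\ge I(A;S'\mid Z,Z',T)-2H(Q\mid Z)-h_2(W_k).$$

Let $(Y_i,Z_i)$ be independent pairs with $Y_i\sim\mu(\cdot\mid C_i)$ and $Z_i\sim q_n(\cdot\mid Y_i)$. Let $\hat Z_i$ consist of $Z_i$ and the refined cell of $Y_i$.

The event $\{B=1,\ S\in C_i,\ S'\in C_j\}$ is determined by $T$ and has probability $w_{ij}$. Given this event, $(S,Z,S',Z')$ has the law of $(Y_i,Z_i,Y_j,Z_j)$. Discarding the nonnegative contribution of $B=0$, we obtain

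$$I(A;S'\mid Z,Z',T)\ge\sum w_{ij}\,I\big(\alpha(Y_i,Y_j);Y_j\mid\hat Z_i,\hat Z_j\big).$$

By independence, each term is unchanged if we condition on all of $\hat Z_1,\dots,\hat Z_m$. Given these, the $Y_i$ are independent and lie in refined cells. Their conditional entropies are almost surely finite, because $I(Y_i;\hat Z_i)<\infty$. By Lemma 2 the sum is at least $\Gamma_k-\eta$. Now apply Equation 5 and let $\eta\to0$. □

**Lemma 4** (No loss in the limit)**.** $\liminf_k\Gamma_k\ge\Lambda$.

*Proof.* Let $\Gamma=\liminf_k\Gamma_k$, which is finite because we may take $U_i=I$. We pass to subsequences without relabeling. Choose nearly optimal $x_i,U_i$, and put $U_k(s)=U_i$ on $C_i$. On $C_i\times C_j$, put $J_k=J(x_i,x_j)$ if $w_{ij}>0$, and $J_k=I$ otherwise. Then

$$K_k(s,s')=U_k(s')J_k(s,s')U_k(s)^{-1}\quad\text{satisfies}\quad\iint\Phi(K_k)\,p_k\to\Gamma.$$

The $J_k$ are uniformly bounded. Moreover, $J_k(s_k,s_k')\to J(s,s')$ whenever $(s_k,s'_k)\to(s,s')$ with $s\ne s'$ and $p(s,s')>0$.

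*Control near the diagonal.* There are $r_0,p_0>0$ such that, for large $k$, we have $p_k\ge p_0$ on $\Delta=\{\mathrm{dist}(s,s')\le r_0\}$, except on pairs in a common cell. On those pairs $K_k=I$. Hence $\iint_\Delta\log^+\|K_k^{-1}\|=O(1)$.

The product $\det K_k(s,s')\det K_k(s',s)$ does not involve $U_k$, so it is bounded. Since $\|K\|\le|\det K|\,\|K^{-1}\|^{d-1}$, we get

$$\|K_k(s,s')\|\le O(1)\,\|K_k(s',s)^{-1}\|^d\,\|K_k(s,s')^{-1}\|^{d-1}.$$

Therefore $\iint_\Delta\ell(K_k)=O(1)$.

*One matrix carries the degeneration.* Fix a finite partition $\{\Theta_b\}$ into sets of positive volume and diameter at most $r_0/2$. Join distinct indices when the closures of their sets meet. This graph is connected because $\mathcal S$ is. Averaging over independent uniform choices gives points $y_b\in\Theta_b$, depending on $k$, such that

$$\sum_{b\sim b'}\ell(K_k(y_b,y_{b'}))+\sum_b\int_{\Theta_b}\ell(K_k(y_b,s))\,ds=O(1).$$

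Fix a path from index 1 to each $b$. For $s\in\Theta_b$, let $R_k(s)$ and $V_k(s)$ be the compositions of $J_k$ and of $K_k$, respectively, along $y_1\to\dots\to y_b\to s$. Then

$$U_k(s)=V_k(s)\,U_k(y_1)\,R_k(s)^{-1},\qquad\int\ell(V_k)=O(1).$$

The $R_k$ are uniformly bounded. Along a subsequence, the points $y_b$ and the matrices $J_k(y_b,y_{b'})$ converge, so $R_k$ converges almost everywhere.

Take a singular value decomposition of $U_k(y_1)$, with singular values in decreasing order. We may assume that the orthogonal factors converge and that each ratio of consecutive singular values converges in $[1,\infty]$. Split the coordinates into blocks where this limit is infinite. Absorb the bounded factors into $V_k$ and the right orthogonal factor into $R_k$. This gives

$$U_k(s)=V_k(s)E_kR_k(s)^{-1}.$$

Here $E_k$ is scalar on each block, and the ratio of each scalar to the next tends to infinity. We still have $\int\ell(V_k)=O(1)$, and $R_k\to R$ almost everywhere for a bounded $R$.

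Multiplying $U_k(s)$ on the left by an orthogonal matrix does not change $\Phi(K_k)$. By the QR decomposition, we may therefore assume that $V_k(s)$ is upper triangular.

*The limit is block triangular.* Put

$$X_k=R_k(s')^{-1}J_kR_k(s),\qquad X=R(s')^{-1}JR(s).$$

Then $X_k\to X$ almost surely under $p$, and $\Lambda[X]=\Lambda[J]=\Lambda$. Also

$$K_k^{-1}=V_k(s)\,\big(E_kX_k^{-1}E_k^{-1}\big)\,V_k(s')^{-1}. \tag{7}$$

Under $p$, the variables $\ell(V_k(s))$, $\ell(V_k(s'))$ and $\|K_k^{-1}\|$ are bounded in probability. For the last one, use $\iint\Phi(K_k)p_k=O(1)$ and $\|p-p_k\|_1\to0$. The middle factor in Equation 7 is therefore bounded in probability.

Its blocks above the diagonal are those of $X_k^{-1}$, multiplied by numbers that tend to infinity. Hence $X^{-1}$ and $X$ are almost surely block lower triangular. Write a superscript $0$ for the block diagonal part of a matrix. Then $E_kXE_k^{-1}\to X^0$ uniformly off a null set. Using $UE_k$ in the definition of $\Lambda[X]$, for any fixed bounded $U$, gives

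$$\Lambda=\Lambda[X]\le\Lambda[X^0]. \tag{8}$$

*Passing to the diagonal blocks.* In the middle factor of Equation 7, the blocks below the diagonal tend to zero, and the diagonal blocks tend to those of $(X^0)^{-1}$. Put

$$\hat K_k=V_k^0(s')X^0V_k^0(s)^{-1}.$$

Then $K_k^{-1}$ differs by $o(1)$, in probability, from a block upper triangular matrix whose block diagonal part is $\hat K_k^{-1}$.

Every block triangular matrix $T$ satisfies $\det(I+T^\top T)\ge\det(I+T^{0\top}T^0)$. Indeed, by the Cauchy–Binet formula each side is the sum of the squares of all minors. A nonzero minor of $T^0$ uses equally many rows and columns from each block, so it equals the corresponding minor of $T$. Since $T\mapsto\log\det(I+T^\top T)$ is Lipschitz,

$$\big(\Phi(\hat K_k)-\Phi(K_k)\big)^+\to0\quad\text{in probability under }p. \tag{9}$$

*Truncation.* We have $\ell(V_k^0)\le\ell(V_k)$. Fix $L$, and call $s$ bad if $\ell(V_k^0(s))>L$. The bad set has volume $O(1/L)$. In the definition of $\Lambda[X^0]$, take $U=I$ on the bad set and $U=V_k^0$ elsewhere.

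On pairs with no bad endpoint, the integrand is $\Phi(\hat K_k)=O(1+L)$. By Equation 9 and $\|p-p_k\|_1\to0$, these pairs contribute at most $\Gamma+o(1)$.

On pairs with a bad endpoint, the integrand is $O(1+\ell(V_k))$, with $V_k$ evaluated at the other endpoint. Since $p$ is bounded, these pairs contribute $O(1/L)$, uniformly in $k$.

Letting $k\to\infty$ and then $L\to\infty$ gives $\Lambda[X^0]\le\Gamma$. Equation 8 completes the proof. □

**Proof of Theorem 1.**

*Proof.* Part (a) follows from Lemmas 3 and 4, since $W_k\to1$.

For part (b), write $D=h(S'\mid Z')-h(S'\mid Z,Z',A)$. Given $A=a$, the pair $(Z',Z)$ is a Gaussian observation of $S'$ through the embedding $(\phi,\phi\circ f_a^{-1})$. If $g_\phi=U^\top U$, this embedding induces the metric $g_\phi(s')+J^{-\top}g_\phi(s)J^{-1}$.

Apply Lemma 1 to both entropies. The domination in its proof is uniform over the compact support of $\nu$, so

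$$D\to\tfrac12\mathbb E\log\frac{\det\big(g_\phi(S')+J^{-\top}g_\phi(S)J^{-1}\big)}{\det g_\phi(S')}=\mathbb E\,\Phi\big(U(S')JU(S)^{-1}\big)=\Lambda(g_\phi).$$

Nearest-point decoding shows that these encoders are resolving. Every smooth metric on a compact manifold is induced by a smooth Euclidean embedding, in a dimension depending only on $d$ (Nash, 1956). A diagonal sequence therefore attains $\Lambda$. □

### A.2 The value of memory

Let $\mathbf A$ be the whole action sequence. The entropy of the random system is

$$h_\mu=\sup\ \lim_t\tfrac1tH(Q_{0:t-1}\mid\mathbf A),$$

where the supremum is over finite partitions and $Q_t$ is the cell of $S_t$.

We use Pesin's formula for random maps. For independent, identically distributed smooth diffeomorphisms from a compact family, with an absolutely continuous stationary law, $h_\mu$ is the mean sum of the positive Lyapunov exponents (Ledrappier & Young, 1988; Liu & Qian, 1995). In a fully actuated system the stationary law is unique, hence ergodic, so the exponents are constants.

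**Lemma 5** (Defect and memory)**.** *In every system of Section 2,*

$$D(q)-M(q)=I(A;S')+\bar I(q),\qquad\text{where}\quad\bar I(q)=\lim_t\tfrac1tI(S_0;Z_{0:t-1}\mid\mathbf A).$$

*Moreover $0\le\bar I(q)\le h_\mu$, and $\bar I(q_n)\to h_\mu$ along resolving sequences.*

*Proof.* Since $f_A$ is invertible and $A$ is independent of $(S,Z)$,

$$D=I(Z,A;S')-I(Z,A;Z')=I(A;S')+I(S;Z)-I(Z,A;Z'). \tag{10}$$

By stationarity, the last two terms together equal $I(Z';S'\mid Z,A)$. The code $Z_{t+1}$ depends only on $S_{t+1}$, so the chain rule splits this quantity as

$$I(Z_{t+1};Z_{0:t-1},A_{0:t-1}\mid Z_t,A_t)+I(Z_{t+1};S_{t+1}\mid Z_{0:t},A_{0:t}).$$

The first term increases to $M(q)$. Given the actions, $S_0$ and $S_{t+1}$ determine each other, so the second term is $I(Z_{t+1};S_0\mid Z_{0:t},\mathbf A)$. Its limit equals its Cesàro limit, which is $\bar I(q)$.

For every finite partition, the conditional independence of the codes gives

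$$H(Q_{0:t-1}\mid\mathbf A)-tH(Q\mid Z)\le I(S_0;Z_{0:t-1}\mid\mathbf A)\le H(Q_{0:t-1}\mid\mathbf A)+tI(S;Z\mid Q).$$

The rate is finite, so $I(S;Z\mid Q)=I(S;Z)-I(Q;Z)$ is arbitrarily small for a suitable partition. Hence $\bar I(q)\le h_\mu$. The left inequality and Equation 5 give $\liminf_n\bar I(q_n)\ge h_\mu$. □

**Proof of Theorem 2.**

*Proof.* By stationarity and a change of variables,

$$I(A;S')=h(S')-h(S'\mid A)=-\mathbb E\log|\det J|=-\sum_i\chi_i. \tag{11}$$

Adding $h_\mu=\sum_i\max(\chi_i,0)$ gives $\sum_i\max(-\chi_i,0)$. Now apply Lemma 5 and Theorem 1. □

**Proof of Corollary 1.**

*Proof.* The function $\varphi(x)=\frac12\log(1+e^{-2x})$ is convex and decreasing. Fix $g$ and put $u_i=\mathbb E\log\tau_i$. Norms of exterior powers are submultiplicative, so

$$u_1+\dots+u_j\ge\chi_1+\dots+\chi_j,$$

with equality at $j=d$. The inequalities of Jensen and Karamata give $\Lambda(g)\ge\sum_i\varphi(u_i)\ge\sum_i\varphi(\chi_i)$.

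Equation 11 shows that $\sum_i\chi_i\le0$, so this is at least $d\varphi(0)$. The bound on $\Lambda_M$ follows from $\varphi(x)-\max(-x,0)=\varphi(|x|)$.

An invariant metric has all $\tau_i=1$, and then all $\chi_i=0$. For $s'=Bs+a$, the real Jordan form gives constant metrics in which the singular values of $B$ approach the moduli $e^{\chi_i}$ of its eigenvalues. □

### A.3 The training objectives

**Proof of Proposition 1.**

*Proof.* A finite mutual information is approximated arbitrarily well by replacing $S,S'$ with their cells $Q,Q'$ in a fine partition. Replacing $Q,Q'$ by $Z,Z'$ then lowers it by at most $2H(Q\mid Z)$. By Equation 5 and data processing, each right side below tends to zero whenever its first term is finite:

$$\mathcal L_{\rm match}\le I(Y;S,S')-I(Y;Z,Z'),\qquad \mathcal L_{\rm inv}=I(A;S,S')-I(A;Z,Z'),$$

$$\mathcal L_{\rm ratio}\le I(S;S')-I(Z;Z'),\qquad D\le I(S,A;S')-I(Z,A;Z').$$

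We have $I(Y;S,S')\le\log2$ and $I(A;S,S')\le\log|\mathcal A|$. Under full actuation $p/(\mu\otimes\mu)$ is bounded, so $I(S;S')<\infty$. The last inequality proves the remark about noisy systems. □

### A.4 Rigid motions

**Proof of Theorem 3.**

*Proof.* The actions preserve $\mu$ and a metric, so $I(A;S')=h_\mu=0$. Lemma 5 gives $M=D$, and Equation 10 gives $D=I(S;Z)-I(Z;Z'\mid A)$.

Let $\zeta$ be the law of $Z$. Since the rate is finite, $(S,Z)$ has a density $b(s,z)$ with respect to $\mu\otimes\zeta$. We choose it so that $\int b(s,z)\,d\zeta(z)=1$ for every $s$. Define

$$\Psi(s,t)=\int\big(b(s,z)b(t,z)\big)^{3/4}d\zeta(z).$$

By Cauchy–Schwarz,

$$\Psi(s,t)^2\le\int b(s,z)b(t,z)\,d\zeta\cdot\int\sqrt{b(s,z)b(t,z)}\,d\zeta. \tag{12}$$

The first factor has mean 1 and the second is at most 1. Hence $\|\Psi\|\le1$ in $L^2(\mu\otimes\mu)$.

*A small defect makes $\Psi$ almost invariant.* Let $r_a(z,z')$ be the density of $(Z,Z')$ given $A=a$, with respect to $\zeta\otimes\zeta$. Let $\tilde S$ be a conditionally independent copy of $S$ given $(A,Z,Z')$. Given $A=a$, the tuple $(S,\tilde S,Z,Z')$ has density $\Pi/r_a$, where

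$$\Pi=b(s,z)\,b(as,z')\,b(t,z)\,b(at,z').$$

Each of the four factors has expected logarithm $I(S;Z)$, and $\mathbb E\log r_A=I(Z;Z'\mid A)$. By Jensen's inequality,

$$\mathbb E\langle\Psi,\Psi(A\,\cdot,A\,\cdot)\rangle=\int\Pi^{3/4}\ge\mathbb E\big[r_A\Pi^{-1/4}\big]\ge e^{-D}\ge1-D.$$

Let $\bar\Psi=\int_G\Psi(g\,\cdot,g\,\cdot)\,dg$ be the projection of $\Psi$ onto the invariant functions, and put $\eta=1-\|\bar\Psi\|^2$. By the Peter–Weyl theorem, the gap inequality holds in every unitary representation without fixed vectors. The left side above is therefore at most

$$\|\bar\Psi\|^2+(1-\kappa)\|\Psi-\bar\Psi\|^2\le1-\kappa\eta.$$

Thus $D\ge\kappa\eta$.

*A two-point argument.* For $w=(g,z)$ put $b_s(w)=b(gs,z)$. This is a probability density with respect to $dw=dg\,d\zeta$, and $\int b_s(w)\,d\mu(s)=1$ for almost every $w$. Set

$$\psi_s=\sqrt{b_s},\qquad\beta(s,t)=\langle\psi_s,\psi_t\rangle,\qquad\gamma(s,t)=\int b_sb_t\,dw.$$

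Both kernels are $G$-invariant. The kernel $\beta$ is continuous, because translation is continuous in $L^2(G\times\mathcal Z)$.

As in Equation 12, $\bar\Psi^2\le\gamma\beta$. Since $\iint\gamma=1$, we get $\iint\gamma(1-\beta)\le\eta$. By transitivity, for every $s$,

$$\int\gamma(s,u)\,\|\psi_u-\psi_s\|^2\,d\mu(u)\le2\eta.$$

Add this inequality at two points $s$ and $t$. For $x,y\ge0$ we have

$$x\|\psi_u-\psi_s\|^2+y\|\psi_u-\psi_t\|^2\ge\frac{xy}{x+y}\|\psi_s-\psi_t\|^2.$$

Apply this with $x=b_s(w)$ and $y=b_t(w)$, and then use Cauchy–Schwarz:

$$4\eta\ge\|\psi_s-\psi_t\|^2\int\frac{b_sb_t}{b_s+b_t}\,dw\ge\big(1-\beta(s,t)\big)\,\beta(s,t)^2.$$

*Connectedness.* Suppose that $\eta<1/27$. The last inequality then excludes the value $\beta=2/3$. Since $\beta(s,s)=1$ and $\mathcal S$ is connected, $\beta>2/3$ everywhere. Hence $1-\beta\le9\eta$ everywhere. Averaging over $s$ and $t$ gives $\iota\le9\eta$. In either case $\eta\ge\min\{\iota/9,1/27\}$. □

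**Proof of Corollary 2.**

*Proof.* (a) Fix $\delta<1/2$. By Dirichlet's theorem there are arbitrarily large $N$ such that, for every action $a$, each coordinate of $Na$ is within $\delta$ of an integer. Use the grid of side $1/N$.

Given $(Z,A)$, each coordinate of $Z'$ takes at most two values, one of which has probability at least $1-\delta$. Thus $M=D=H(Z'\mid Z,A)\le d\,h_2(\delta)$. For large $N$ the pair $(Z,Z')$ determines $A$, so $\mathcal L_{\rm inv}=0$ and $\mathcal L_{\rm ratio}=D$. Let $\delta\to0$ and $N\to\infty$.

(b) If $\iota\ge1/20$, Theorem 3 and Equation 3 give the first claim. Otherwise choose $s_0$ with

$$\mathbb E\,\mathrm{BC}\big(q(\cdot\mid S),q(\cdot\mid s_0)\big)\ge1-\iota.$$

The coefficient $\mathrm{BC}$ is concave and is multiplicative over products. For every $a$, the law of $(Z,Z')$ given $A=a$ therefore has coefficient at least $1-2\iota$ with $q(\cdot\mid s_0)^{\otimes2}$. The total variation distance between these two laws is at most $2\sqrt\iota<0.45$.

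No rule then guesses $A$ from $(Z,Z')$ with probability above $0.95$. Since $(S,S')$ determines $A$,

$$\mathcal L_{\rm inv}=H(A\mid Z,Z')\ge-\log0.95>\kappa/180.$$

For the second claim, fix $\delta>0$ and let $e_n(s)$ be the probability that the decoder misses $s$ by more than $\delta$. If $\mathrm{dist}(s,t)>2\delta$, the codes of $s$ and $t$ have coefficient at most $\sqrt{e_n(s)}+\sqrt{e_n(t)}$. Letting $n\to\infty$ and then $\delta\to0$ shows that $\iota(q_n)\to1$. Theorem 3 now gives the claim. □
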